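# Green Scheduling by Proportional Water-Filling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bampis, Letsios and Lucarelli showed that the *multiprocessor speed-scaling problem with migrations* can be solved in $O(n^4\log(mL))$ time, for $n$ jobs, $m$ identical processors and largest deadline $L$. Their proof relies on a convex cost flow algorithm and on an earlier structural lemma. Other proofs rely on the Ellipsoid method, on repeated maximum flows or on parametric flows. In this paper, we give a short proof that needs no subroutine beyond breadth-first search. All jobs are slowed down together, and the extra time they need is routed along shortest paths, in proportion to the residual capacities. With this rule, every round increases the distance of some node. After $O(n^4)$ arithmetic operations, we obtain a schedule which is optimal for every differentiable convex power function $P$ with $P(0)=0$. A variant with the same operation count uses only numbers of polynomial length on integer input.

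*Keywords:* speed-scaling, polynomial-time algorithms, water-filling, shortest augmenting paths

## 1. Introduction

Speed-scaling is one of the standard models of energy-efficient scheduling. The scheduler controls the speed of each processor and pays for it at a rate which is a convex function of that speed. Slow execution saves energy, but deadlines limit how slowly the jobs can run.

The algorithmic study of the model goes back to Yao et al. [14], who solved the preemptive problem with release dates and deadlines on one processor. Its extension to $m$ processors with migrations has since been solved in several ways [1, 2, 3, 5, 13]. In particular, the main theorem of Bampis et al. [3, Theorem 1] gives an optimal schedule in $O(n^4\log(mL))$ time. Their argument is a reduction, which leaves the optimization to a convex cost flow algorithm and takes the value of the flow from a lemma of [1].

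In this paper, we prove this result from first principles, with the bound $O(n^4)$, for any differentiable convex power function that vanishes at speed zero. The proof has two short steps. First, a tangent inequality shows that a schedule is optimal if a waiting job never sees an idle processor or a slower job running. Second, we build such a schedule by slowing down all jobs together and freezing each one when it can obtain no more time. The extra time is spread over the shortest paths in proportion to their arc capacities. As a result, all the useful arcs leaving some node are exhausted at the same moment, and the running time follows by counting distances.

As in [3], an arithmetic operation takes unit time. We also treat the length of the numbers, by a separate short argument.

Section 2 fixes the notation. Section 3 defines the problem, discusses the earlier work, and gives the algorithm and its analysis. Section 4 concludes with some open questions.

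## 2. Preliminaries

A processor running at speed $s\ge 0$ does $s$ units of work and consumes $P(s)$ units of energy per unit of time. The function $P$ is convex and differentiable, and $P(0)=0$.[^1] Let $b(s)=sP'(s)-P(s)$. A convex function lies above its tangents, so

$$P(v)\ \ge\ P'(s)\,v-b(s)\qquad\text{for all } v,s\ge 0, \tag{1}$$

with equality for $v=s$. We have $b(0)=0$. Moreover, $b$ is non-decreasing, since for $v\le s$ inequality (1) gives $b(s)\ge vP'(s)-P(v)\ge vP'(v)-P(v)=b(v)$.

[^1]: If idle processors draw power $P(0)$ throughout the horizon, replacing $P$ by $P-P(0)$ shifts the energy of all schedules by the same constant. The normalization is implicit in [3], whose Lemma 1 can fail if $P(0)>0$ and idling is free.

## 3. Energy Minimization with Preemptions and Migrations

**The problem.** There are $m$ identical processors and $n$ jobs. Job $J_j$ must receive $w_j>0$ units of work within $[r_j,d_j]$, where $0\le r_j<d_j$. It may be interrupted and moved between processors, but it cannot run on two of them at once. A processor runs at most one job at a time. We look for a schedule of minimum total energy. In the notation of [3], this is $S|pmtn,r_j,d_j|E$.

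**Previous results.** Bingham and Greenstreet [5] solved the problem with the Ellipsoid method. Albers et al. [1] and Angel et al. [2] gave combinatorial algorithms, which identify the groups of jobs of equal speed by repeated maximum flows. Bampis et al. [3] replaced these by one convex cost flow. Shioura et al. [13] obtained the bound $O(n^3)$, which is better than ours, from the theory of submodular optimization and the parametric flow algorithm of Gallo et al. [8].

We use none of these results, but several of our ingredients are known. The network of jobs and intervals is due to Horn [9], and the wrap-around rule to McNaughton [11]. The condition of Lemma 1 is essentially the one that Angel et al. [2] derive from the KKT conditions for $P(s)=s^\alpha$. Raising all shares together underlies the lexicographically optimal flows and bases of Megiddo [12] and Fujishige [7]. The monotonicity of distances is the argument of Edmonds and Karp [6], and saturating a node per step is an idea familiar from blocking flow algorithms such as [10].

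The closest algorithm to ours is the parametric breadth-first search of Beines et al. [4], which computes parametric minimum cuts by routing a growing supply along one shortest-path tree. Our proportional rule removes the need to maintain a tree and to count saturations of single arcs. We are not aware of an earlier use of the rule for this purpose.

### 3.1. Our Approach

We describe a schedule by the time that each job receives in each interval. We first give a sufficient condition for optimality in terms of a residual network, and then an algorithm which stops when the condition holds.

**Network formulation.** The release dates and deadlines cut the horizon into intervals $I_1,\dots,I_k$, with $k\le 2n-1$. For $j\ge1$, let $u_{i,j}=|I_i|$ if $I_i\subseteq[r_j,d_j]$, and $u_{i,j}=0$ otherwise. Idle time is assigned to an extra symbol $J_0$, which we do not count as a job. An *allocation* is an array $x$ of non-negative numbers such that

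$$x_{i,j}\le u_{i,j}\quad(1\le j\le n),\qquad\qquad \sum_{j=0}^n x_{i,j}=m|I_i|\qquad\qquad(1\le i\le k).$$

Every schedule defines an allocation, in which $x_{i,j}$ is the time spent on $J_j$ during $I_i$.

Conversely, let $x$ be an allocation in which every job has a positive total time $p_j=\sum_i x_{i,j}$. We define a schedule $\mathcal S(x)$ that runs $J_j$ at speed $s_j=w_j/p_j$. In each $I_i$, place the jobs one after another for their times $x_{i,j}$, and continue on the next processor whenever the end of $I_i$ is reached. At most $m$ processors are used. The two pieces of a split job do not overlap, because $x_{i,j}\le|I_i|$. Hence $\mathcal S(x)$ is feasible, and it is built in $O(n^2)$ time.

The network $N(x)$ has the nodes $J_0,\dots,J_n,I_1,\dots,I_k$, so at most $3n$ in all. Its arcs are those of the following pairs whose capacity is positive.

| arc | capacity $c$ | effect of pushing $\varepsilon$ along it |
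|---|---|---|
| $(J_j,I_i)$, $j\ge1$ | $u_{i,j}-x_{i,j}$ | $x_{i,j}$ increases by $\varepsilon$ |
| $(I_i,J_j)$, $j\ge0$ | $x_{i,j}$ | $x_{i,j}$ decreases by $\varepsilon$ |

Thus, a path $J_j\to I_i\to J_\ell$ means that $J_j$ could take some time from $J_\ell$ during $I_i$. We set $s_0=0$.

**Lemma 1.** *Let $x$ be an allocation with $p_j>0$ for every job. If $s_j\le s_\ell$ for every path $J_j\to I_i\to J_\ell$ of $N(x)$, then $\mathcal S(x)$ is optimal.*

*Proof.* Write $b_j=b(s_j)$, so that $b_j\ge b_0=0$. Take any schedule, with possibly varying speeds, and let $y$ be its allocation and $E$ its energy. Integrate (1), with $s=s_j$, over the time during which $J_j$ runs, and sum over the jobs. This gives

$$E\ \ge\ \sum_{j=1}^n P'(s_j)\,w_j-\sum_{i=1}^k\sum_{j=0}^n b_j\,y_{i,j},$$

and equality holds for $\mathcal S(x)$. It is therefore enough to show that $\sum_j b_j(y_{i,j}-x_{i,j})\le0$ for each $i$.

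Let $\gamma=\min\{b_\ell: x_{i,\ell}>0\}$. If $y_{i,j}<x_{i,j}$, then $x_{i,j}>0$, so $b_j\ge\gamma$. If $y_{i,j}>x_{i,j}$, then either $j=0$ or $(J_j,I_i)$ is an arc. In both cases $b_j\le\gamma$, in the second one by the hypothesis and the monotonicity of $b$. Since the $i$-th rows of $x$ and $y$ have the same sum,

$$\sum_{j=0}^n b_j(y_{i,j}-x_{i,j})=\sum_{j=0}^n (b_j-\gamma)(y_{i,j}-x_{i,j})\le 0.\qquad\square$$

**The algorithm and its optimality.** Let $h(v)$ be the number of arcs on a shortest path from $v$ to $J_0$ in $N(x)$. A node $v\ne J_0$ is *active* if $h(v)<\infty$, and *frozen* otherwise. An arc $(u,v)$ is *downhill* if $h(u)=h(v)+1<\infty$. For an active node $u$, let $C(u)>0$ be the total capacity of the downhill arcs leaving $u$.

In each round, every active job $J_j$ emits flow at rate $w_j$. Every active node divides what it emits and receives among its outgoing downhill arcs, in proportion to their capacities. The round ends when an arc is exhausted. Below, $w(J_j)=w_j$ and $w(I_i)=0$, and $\varphi(u)$ is the rate at which flow leaves $u$.

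---

**Algorithm 1**

1. Set $x_{i,0}=m|I_i|$ and $x_{i,j}=0$ for all $i$ and all $j\ge1$.
2. Compute $h$ by breadth-first search. If every job is frozen, return $\mathcal S(x)$.
3. For each active node $u$, in order of decreasing $h$, compute
$$\varphi(u)=w(u)+\sum_{(v,u)\text{ downhill}}\varphi(v)\,\frac{c(v,u)}{C(v)}.$$
4. Let $\delta=\min\{C(u)/\varphi(u): u\text{ active},\ \varphi(u)>0\}$.
5. Push $\delta\,\varphi(u)\,c(u,v)/C(u)$ along every downhill arc $(u,v)$, simultaneously. Go to Line 2.

---

**Lemma 2.** *In every round:*

*(i) $x$ remains an allocation, $p_j$ increases by $\delta w_j>0$ for each active job, and the arcs into and out of frozen nodes do not change;*

*(ii) no distance decreases;*

*(iii) some distance increases.*

*Proof.* (i) Some job is active, so $0<\delta<\infty$. Since $\delta\varphi(u)\le C(u)$, no push exceeds the capacity of its arc. Two opposite arcs are never both downhill, so the bounds on each $x_{i,j}$ are preserved. By Line 3, the outflow of an active node $u$ exceeds its inflow by $\delta w(u)$. Hence $\sum_j x_{i,j}$ is unchanged for every interval, and $p_j$ grows by $\delta w_j$ for every active job. No downhill arc touches a frozen node.

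(ii) Let $h$ denote the distances before the round. Every arc created by the round is the reverse of a downhill arc. So every arc $(u,v)$ of the new network still satisfies $h(u)\le h(v)+1$, and a path from $u$ to $J_0$ still needs at least $h(u)$ arcs.

(iii) For the same reason, a path from $u$ to $J_0$ with exactly $h(u)$ arcs in the new network consists of old downhill arcs. A node $u$ attaining the minimum in Line 4 has $\delta\varphi(u)=C(u)$, so it loses all its outgoing downhill arcs. Its distance therefore increases. $\square$

**Theorem 1.** *For every differentiable convex $P$ with $P(0)=0$, Algorithm 1 finds an optimal schedule for $S|pmtn,r_j,d_j|E$ with $O(n^4)$ arithmetic operations and comparisons.*

*Proof.* There are at most $3n$ nodes, and every finite distance is less than $3n$. By Lemma 2(ii) and (iii), the algorithm stops after at most $9n^2$ rounds. Each round scans the $O(n^2)$ arcs a constant number of times, which gives the running time.

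Every job is active in the first round, so $p_j>0$ and the returned schedule is feasible. By Lemma 2(i), the ratio $1/s_j=p_j/w_j$ is the sum of the values $\delta$ over the rounds in which $J_j$ is active. By Lemma 2(i) and (ii), a frozen node stays frozen and its arcs never change again.

Let $J_j\to I_i\to J_\ell$ be a path of the final network, and consider the moment at which $J_j$ freezes. The arc $(J_j,I_i)$ is already present at that moment, so $I_i$ is frozen too. Then $(I_i,J_\ell)$ is also present, so $J_\ell$ is frozen, and in particular $\ell\neq0$. Thus $J_\ell$ is active only in rounds in which $J_j$ is active, and $s_j\le s_\ell$. By Lemma 1, the schedule is optimal. $\square$

The algorithm never evaluates $P$, so the same schedule is optimal for all such power functions.

The correctness of the formulation in [3] follows as well. At the end there is no path $J_j\to I_i\to J_0$. So each $I_i$ either has no idle time or runs throughout all the $A(I_i)$ jobs available in it. Our optimal schedule thus has total execution time $\sum_i\min\{m,A(I_i)\}\,|I_i|$, which is the flow value that [3] takes from [1]. The flows of the network in [3] correspond to allocations, and their costs to energies. Hence a cheapest flow of this value gives an optimal schedule.

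### 3.2. Bounding the Length of the Numbers

Theorem 1 counts arithmetic operations, and we do not claim a polynomial bound on the length of the fractions in Algorithm 1. If such a bound is wanted, it suffices to use only one downhill arc out of each active node in Lines 3–5, with $C(u)$ the capacity of that arc. This is the tree routing of Beines et al. [4], and it needs a slightly longer count.

**Proposition 1.** *Under the assumptions of Theorem 1, this variant finds an optimal schedule with $O(n^4)$ arithmetic operations and comparisons. On integer input, all its numbers have polynomial length.*

*Proof.* Lemma 2(i) and (ii) hold with the same proofs, and the optimality argument uses nothing else about the rounds.

Each round deletes a downhill arc $(u,v)$. This arc can reappear only in a round in which $(v,u)$ is downhill, and by then $h(v)$ has increased. So each arc is deleted at most $3n$ times, and there are $O(n^3)$ rounds.

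After a breadth-first search, store at each active node the list of its outgoing downhill arcs. A round uses the first arc of each list and discards the exhausted arcs, in $O(n)$ time. While no list is empty, the lists provide paths of the old lengths, so the distances are unchanged and no search is needed. When a list becomes empty, the distance of its node has increased, as in Lemma 2(iii), and we search again. This happens $O(n^2)$ times and costs $O(n^2)$ each time. The total is $O(n^4)$.

On integer input, each $\varphi(u)$ is the total work of the jobs routed through $u$, so it is an integer at most $W=\sum_j w_j$. A round multiplies a common denominator of the $x_{i,j}$ by one such positive integer, namely $\varphi(u)$ for a node attaining $\delta$. The denominators are therefore at most $W^{O(n^3)}$, while $x_{i,j}\le mL$, where $L=\max_j d_j$. The other numbers are sums and ratios of these values and of input data, so they also have polynomial length. $\square$

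## 4. Conclusions

The multiprocessor speed-scaling problem with migrations can be solved exactly with one tangent inequality and repeated breadth-first search. We have not addressed the open-shop and mean completion time problems, which are also studied in [3]. Two questions remain open. Can the proportional rule itself be implemented with short numbers? Is there an equally elementary algorithm that attains the $O(n^3)$ bound of [13]?
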